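# An Exact Law for the Missing Events of the Bayesian Soft-Tree Poisson Process Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The soft-tree Poisson process model of Ma (2026) integrates its intensity in closed form over a box in covariate space. Covariates recorded on a map are functions of location, so the points typically fall on a surface inside that box. This paper asks how many events the fitted model then expects. For analytic covariates, let $\theta$ be the smallest ratio of Jacobian rank to cardinality among all sets of covariates. If $\theta<1$ and a single set attains it, the posterior of the expected count concentrates at exactly $\theta$ times the truth, with an explicit large deviation rate. With $d\ge3$ generic covariates on a planar window, the model accounts for the fraction $2/d$ of the events, whatever the true intensity and the hyperparameters. When several sets attain $\theta$, the posterior is still shown to lose a positive fraction of the events. The proof rests on a high-resolution limit theorem for soft trees.

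## 1 Introduction

Point patterns in ecology, forestry and fire science are usually analysed together with environmental covariates. Events form a Poisson process on a window $W\subset\mathbb R^p$, and each location $s$ carries a covariate vector $Z(s)\in D=[0,1]^d$. Replacing each event by its covariate vector gives a Poisson process on $D$ with the same number of points (Baddeley et al., 2012). Its simplest feature is the total intensity $\Lambda_0$, the expected number of events. A maximum likelihood fit over any family of intensities closed under scaling estimates $\Lambda_0$ by the observed count.

Ma (2026) models the intensity on $D$ by a soft Poisson process tree (S-PPT). The model combines the Bayesian CART prior (Chipman et al., 1998), logistic gates (Linero and Yang, 2018) and Gamma leaf values. Its attraction is that the Lebesgue integral of the intensity over $D$ has a closed form, so the covariates are needed only at the events. However, the points lie on $Z(W)$, which is a Lebesgue null set when $Z$ is smooth and $d>p$. Both applications in that paper have $d>p$.

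Existing theory does not cover this situation. The consistency theorem of Ma (2026) integrates against a measure that dominates the truth. Giordano et al. (2023) obtain contraction rates with the integral taken over $W$, which requires the covariates everywhere. Ji and Peng (2026) treat Poisson regression trees with known exposures. Berenfeld et al. (2022) study data near a manifold, but for densities, whose mass is fixed. The theory of misspecified models (Kleijn and van der Vaart, 2006) locates the posterior at a Kullback–Leibler minimizer. Such a minimizer would have the correct total intensity, but here none exists.

Nonparametric posteriors are known to be inconsistent in some problems (Diaconis and Freedman, 1986; Linero, 2026). Close in spirit to the present work, Reiss and Schmidt-Hieber (2018) find a downward posterior bias for an integral functional in a Poisson boundary model, large enough to spoil coverage. The bias found here is a fixed fraction of the estimand, and the fraction is determined exactly.

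**Contributions:** This paper shows that the S-PPT posterior of the total intensity converges to $\theta\Lambda_0$, where $\theta$ depends only on the functional relations among the covariates. It also gives the exact exponential rate. The proof requires the log marginal likelihood up to $o(1)$ per point. This is obtained by adapting the rescale-and-copy argument of quantization theory (Zador, 1982; Graf and Luschgy, 2000) to soft trees. Soft trees are not local, since many distant gates can jointly shape a leaf. A compression lemma removes this obstacle.

## 2 Statistical Method

### 2.1 Soft Poisson Process Tree with Spatial Covariates

Let $T$ be a finite binary tree with $L$ leaves. An internal node $u$ has an axis $j_u$ and a cut $c_u$, placed at the fraction $U_u\in[0,1]$ of its cell along that axis. A point $x$ turns right at $u$ with probability $\{1+e^{-\gamma_{j_u}(x_{j_u}-c_u)}\}^{-1}$, where the slope $\gamma_j>0$ is shared by all gates on axis $j$. Let $\phi_v(x)$ be the probability of reaching leaf $v$, so that $\sum_v\phi_v=1$. Put

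$$\lambda=\sum_v\lambda_v\phi_v,\qquad I_v=\int_D\phi_v(x)\,dx,\qquad \Lambda=\sum_v\lambda_vI_v .$$

Under the prior $\Pi$, a node at depth $i$ splits with probability $\rho(i)$. Axes are drawn with fixed positive probabilities, and cut fractions are iid. Independently, $\gamma_j\sim\mathrm{Ga}(a_0,b_0)$ and $\lambda_v\sim\mathrm{Ga}(\kappa,\beta)$. The rate $\beta$ is $\kappa/\xi$ in the notation of Ma (2026).

As in that paper, the data consist of $n$ independent replicates. Each is a Poisson process on $W$ with intensity $\mu_0$, and $\Lambda_0=\int_W\mu_0$. Pooling gives events $s_1,\dots,s_N$ with covariates $x_i=Z(s_i)$. Almost surely, $N/n\to\Lambda_0$.

### 2.2 Likelihood and Posterior

The posterior is $\Pi_n(d\lambda)\propto e^{-n\Lambda}\prod_i\lambda(x_i)\,\Pi(d\lambda)$. For $t>0$ define

$$M_n(t)=\int e^{-tn\Lambda}\prod_{i=1}^N\lambda(x_i)\,\Pi(d\lambda).$$

Then $M_n(1)$ is the marginal likelihood, and $M_n(t)/M_n(1)$ is the posterior mean of $e^{(1-t)n\Lambda}$.

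A heuristic calculation suggests the answer. Cover a $p$-dimensional surface by hard cubes of side $h$, each holding about $nh^p$ points. The conjugate update shrinks the fitted count of each cube by the factor $nh^d/(\beta+nh^d)$. Up to terms free of $h$, the log marginal likelihood per point is about $p\log h-\log(\beta+nh^d)$. This is largest precisely when the shrinkage factor equals $p/d$. Thus the posterior refines the tree until the prior matters in every leaf. The calculation is not a proof, and it gives the wrong answer when elongated cells do better than cubes.

## 3 Posterior Limit of the Total Intensity

### 3.1 Notation and Preliminaries

For $A\subset\{1,\dots,d\}$, let $r(A)$ be the maximal rank of the Jacobian of $Z_A=(Z_j)_{j\in A}$.

**Definition 1.** The *rank ratio* of the covariates is

$$\theta=\min_{A\ne\emptyset}\frac{r(A)}{|A|}.$$

The reciprocal $1/\theta$ is the quantity in the matroid covering theorem of Edmonds (1965), applied to the gradients of the covariates.

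Write $X=Z(s)$, where $s$ has density $\mu_0/\Lambda_0$. Let $\mathbb E$ be the corresponding expectation and $\mathbb P_N$ the average over the observed events. A *tree function* is a sum $f=\sum_v\ell_v\phi_v$ with $\ell_v\ge0$, regarded together with its tree and slopes. For $\varepsilon>0$ put

$$\|f\|_\varepsilon=\varepsilon^{\theta-1}\sum_v\ell_v(I_v+\varepsilon),\qquad \mathcal F_\varepsilon=\{f:\|f\|_\varepsilon\le1\}.$$

The term $I_v$ comes from the likelihood, and the term $\varepsilon$ comes from the tail of the leaf prior.

### 3.2 Sufficient Conditions

The asymptotics of $M_n(t)$ follow from three conditions, the last two of which involve a constant $c_*\in\mathbb R$.

- **C1.** Prior tail condition. $\int z^L\,d\Pi<\infty$ for every $z\ge1$.
- **C2.** Likelihood condition. For each $a>0$, almost surely, $\limsup_n\sup_{f\in\mathcal F_{a/n}}\mathbb P_N\log f\le c_*$.
- **C3.** Approximation condition. For each $\eta>0$ there is $C_\eta$ such that, for all small $\varepsilon$, some $f\in\mathcal F_\varepsilon$ satisfies
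$$f\ge1/C_\eta\ \text{ on }Z(W),\qquad \mathbb E\log\min\{f(X),C_\eta\}\ge c_*-\eta .$$
Its tree has at most $C_\eta\varepsilon^{-\theta}\log(1/\varepsilon)$ leaves, depth at most $C_\eta\log(1/\varepsilon)$, and slopes in $[1/C_\eta,\,C_\eta\varepsilon^{-1/2}]$.

The main work is to verify C2 and C3 with the *same* constant. Its value is not needed, because it cancels in $M_n(t)/M_n(1)$.

### 3.3 Main Theoretical Results

**Assumption 1.** The window $W$ is a finite union of closed $p$-dimensional simplices. The intensity $\mu_0$ is bounded and measurable, with $\Lambda_0>0$. The map $Z$ is real analytic on a connected neighbourhood of $W$, $Z(W)\subset D$, no $Z_j$ is constant, and $\theta<1$.

**Assumption 2.** The hyperparameters are fixed. The cut fractions have a density bounded away from zero on $(0,1)$. Moreover $\sup_i\rho(i)<1$, $\rho(i)\to0$, and $\rho(i)\ge\alpha^{i+1}$ for some $\alpha>0$.

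**Remark 1.** The inequality $\theta<1$ holds whenever $d>p$. Assumption 2 covers the polynomial splitting probabilities of Chipman et al. (1998), which define S-PPT. It also covers the geometric ones of Ročková and Saha (2019), which are used in its consistency theorem.

**Assumption 3.** Exactly one set attains the minimum in Definition 1.

**Theorem 1.** *Under Assumptions 1–3 there is a constant $c_*$ such that, almost surely, for every $t>0$,*

$$\frac1N\log M_n(t)=(1-\theta)\log\frac n\beta-\theta\log t+\log\Lambda_0-1+c_*+o(1).\tag{1}$$

*Almost surely, the posterior of $\Lambda$ concentrates at $\theta\Lambda_0$ and its mean converges to $\theta\Lambda_0$. It satisfies a large deviation principle with speed $n$ and rate function*

$$\mathcal I(x)=x-\theta\Lambda_0-\theta\Lambda_0\log\frac{x}{\theta\Lambda_0},\qquad x>0.$$

**Remark 2.** The rate function is that of a $\mathrm{Ga}(\theta N,n)$ law. On this scale the posterior behaves as if only $\theta N$ of the $N$ events had occurred. In particular,

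$$\Pi_n(\Lambda\ge\Lambda_0)=\exp\{-n\Lambda_0(1-\theta+\theta\log\theta)+o(n)\},$$

and equal-tailed credible intervals for $\Lambda$ have coverage tending to zero.

Inconsistency does not depend on Assumption 3.

**Theorem 2.** *Under Assumptions 1 and 2 there is $c>0$ such that, almost surely,*
$$\Pi_n\{c\Lambda_0\le\Lambda\le(1-c)\Lambda_0\}\to1.$$

The proofs are given in the Supplementary Material.

## 4 Illustrations

The examples below idealize the covariates as analytic fields. They concern the exact posterior of Section 2 as $n\to\infty$. No claim is made about the numerical output in Ma (2026), which also depends on the implementation and on finite Markov chain runs.

**Planar windows.** Let $p=2$ and $d\ge3$, and suppose that no two covariates have everywhere parallel gradients. Then $r(A)=\min(|A|,2)$, so the full set is the only minimizer and $\theta=2/d$. With eight covariates, as in the forestry application of Ma (2026), the posterior accounts for one quarter of the trees. A ninth such covariate lowers the fraction to $2/9$, even if it has no effect on the events.

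**Wildfires.** The wildfire application has three spatial covariates, four weather covariates, and a seasonal sine and cosine. Take space–time as the window, so $p=3$. Suppose that the sine and cosine form the only pair of rank one, and that any six covariates have rank three. Sets of rank one or two then have ratio at least $2/5$. Hence $\theta=1/3$, attained only by the full set.

**Dimension alone does not decide.** Keep only easting, northing, sine and cosine. The points fill a three-dimensional set in four dimensions, but the limit is $\Lambda_0/2$ rather than $3\Lambda_0/4$. The unique minimizer is the seasonal pair.

## 5 Concluding Remarks

Lebesgue exposures combined with a fixed Gamma leaf prior make the S-PPT posterior lose a computable fraction of the events. No fixed choice of the hyperparameters changes that fraction.

There are two remedies. The first is to integrate over $W$, as the consistency theorem of Ma (2026) allows, at the price of the closed form. The second keeps the closed form and takes $\lambda_v\mid T,\gamma\sim\mathrm{Ga}(\kappa/L,\beta I_v)$. Then $\Lambda\sim\mathrm{Ga}(\kappa,\beta)$ is a priori independent of $\lambda/\Lambda$, and its posterior is exactly $\mathrm{Ga}(\kappa+N,\beta+n)$. This is the familiar separation of mass from shape (Kottas and Sansó, 2007).

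The exact limit when several sets attain $\theta$ remains open. Discrete covariates and rough covariate fields are also not covered.

# Supplementary Material

Assumptions 1 and 2 hold throughout. Fix a set $S$ attaining $\theta$, and put

$$k=|S|,\qquad r=r(S)=\theta k,\qquad h=\varepsilon^{1/k},\qquad \mathcal M=Z_S(W).$$

Since $r\ge1$ and $\theta<1$, we have $k\ge2$. Boxes are axis-parallel. A box in the coordinates $S$ is identified with its product with $[0,1]^{S^c}$. Every $f\in\mathcal F_\varepsilon$ satisfies $\sum_v\ell_v\le\varepsilon^{-\theta}$.

## S.1 Geometry of the Covariates

The following standard facts are used (Bierstone and Milman, 1988; van den Dries and Miller, 1996).

- **(F1)** The fibres of an analytic map restricted to $W$ have a uniformly bounded number of connected components.
- **(F2)** The compact subanalytic set $\mathcal M$ has dimension $r$. It is the analytic image of a compact $r$-dimensional manifold, so it meets $O(H^{-r})$ cubes of a grid of mesh $H$.
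- **(F3)** Outside finitely many submanifolds of dimension less than $r$, the set $\mathcal M$ is locally an $r$-dimensional analytic submanifold.

**Lemma 1.** *There is a function $w=w(s)\in[0,1]$ with $\mathbb E\log w>-\infty$ such that every box $B\subset D$ satisfies*

$$\mathbb E[w1_B(X)]\le|B|^\theta\le\varepsilon^{\theta-1}(|B|+\varepsilon).\tag{S.1}$$

*Under Assumption 3 there is $c_1>0$ such that, with $\Delta(B)$ the longest side of $B$ along the axes in $S$,*

$$\mathbb E[w1_B(X)]\le\varepsilon^{\theta-1}(|B|+\varepsilon)\{h/\Delta(B)\}^{c_1}.\tag{S.2}$$

*Moreover, $X_A$ has a Lebesgue density whenever $r(A)=|A|$.*

*Proof.* A nonzero analytic function vanishes only on a null set. Hence $r(\cdot)$ is the rank function of the gradients at almost every point.

If $r(A)=|A|\ge1$, complete $Z_A$ by $p-|A|$ coordinates of $s$ to a map whose Jacobian determinant $j_A$ is not identically zero. Points where $j_A\neq0$ are isolated in their fibres. By (F1) and the area formula,

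$$\int_{W\cap\{Z_A\in E\}}|j_A|\,ds\le C|E|$$

for Borel sets $E$. This proves the last claim.

Put $w=c\min_A|j_A|$ with $c$ small. Then $\mathbb E[w1_B(X)]\le\prod_{j\in A}h_j$ for every such $A$, where $h_j$ are the sides of $B$. By Weierstrass preparation, each $\log|j_A|$ is locally integrable. Thus $\mathbb E\log w>-\infty$.

Let $e_j=-\log h_j$ and $A_y=\{j:e_j>y\}$. List the coordinates in decreasing order of $e_j$, and let $A$ consist of those at which the rank increases. Then

$$\sum_{j\in A}e_j=\int_0^\infty r(A_y)\,dy\ge\theta\int_0^\infty|A_y|\,dy=-\theta\log|B|,$$

which gives (S.1).

Under Assumption 3, there is $c_0>0$ with $r(A')\ge\theta|A'|+c_0$ for all $A'\notin\{\emptyset,S\}$. Let $\chi$ be the Lebesgue measure of $\{y>0:A_y\notin\{\emptyset,S\}\}$. The bound $|B|^\theta$ then improves to $e^{-c_0\chi}|B|^\theta$. Also $-\log|B|\le-k\log\Delta(B)+d\chi$. With $z=\max(1,|B|/\varepsilon)$, these give

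$$\frac{\mathbb E[w1_B(X)]}{\varepsilon^{\theta-1}(|B|+\varepsilon)}\le e^{-c_0\chi}z^{\theta-1},\qquad \Big(\frac{\Delta(B)}h\Big)^k\le e^{d\chi}z .$$

So (S.2) holds with $c_1=k\min(c_0/d,1-\theta)$. ∎

Each leaf weight factorizes as $\phi_v(x)=\prod_j\psi_{vj}(x_j)$, where each $\psi_{vj}$ is log-concave with values in $(0,1]$. Put $J_{vj}=\int_0^1\psi_{vj}$, so that $I_v=\prod_jJ_{vj}$. Writing each factor as an integral over its superlevel intervals gives

$$\phi_v=\int1_B\,\nu_v(dB)\quad\text{on }D,$$

where $\nu_v$ is a product measure on boxes with total mass $\sup_D\phi_v\le1$. By (S.1) and Jensen's inequality,

$$\mathbb E[w\phi_v(X)]\le I_v^\theta\,(\sup\nolimits_D\phi_v)^{1-\theta}.\tag{S.3}$$

The same argument applies to $\phi_v$ multiplied by the indicator of a box. In particular, $\mathbb E[wf(X)]\le1$ for $f\in\mathcal F_\varepsilon$.

**Lemma 2** (Grid trees). *Suppose that all cuts are on axes in $S$, at multiples of $H$ strictly inside their cells. Suppose also that $1/H$ is an integer and $\gamma_jH\ge1$ for $j\in S$. The weight $\phi_R$ of a node with cell $R$ satisfies:*

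1. *$\phi_R\ge c_2$ on $R$, where $c_2>0$ depends only on $k$;*
2. *$\phi_R(x)\ge1-4ke^{-K}$ if $x\in R$ is at distance at least $K/\gamma_j$ from both faces orthogonal to each axis $j\in S$;*
3. *$\int_D\phi_R\le3^k|R|$.*

*Consequently, C3 holds with some finite constant in place of $c_*$.*

*Proof.* On each side of $R$, the ancestral cuts are at distances at least $0,H,2H,\dots$ from $R$. This gives the first claim with $c_2=\prod_{i\ge0}(1+e^{-i})^{-2k}$. It gives the second by a union bound. The nearest cuts alone bound each one-dimensional integral by the side length plus $2/\gamma_j$, which gives the third.

For the last statement, take $H\asymp h$, with slopes $1/H$ on $S$ and $1$ elsewhere. Bisect cells along the grid as evenly as possible, stopping when a cell misses $\mathcal M$ or is a single grid cube. By (F2), the tree has depth $O(\log(1/H))$ and $O(H^{-r}\log(1/H))$ leaves. Give a small constant value to the cubes meeting $\mathcal M$, and zero to the other leaves. The resulting function lies in $\mathcal F_\varepsilon$ and is bounded below on $Z(W)$ by a positive constant. ∎

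From now on, define

$$c_*=\lim_{\delta\downarrow0}\ \limsup_{\varepsilon\downarrow0}\ \sup_{f\in\mathcal F_\varepsilon}\mathbb E\log\{f(X)+\delta/w\}.$$

Lemma 2 gives $c_*>-\infty$, and Jensen's inequality gives $c_*\le-\mathbb E\log w$.

## S.2 Verification of Condition C1

Choose $i_0$ with $\rho(i)\le1/(4z)$ for $i\ge i_0$, and truncate the tree at a large depth. Let $G_i$ be the mean of $z^{\#\text{leaves}}$ for a subtree rooted at depth $i$. Then $G_i\le z+\rho(i)G_{i+1}^2$. Backward induction gives $G_{i_0}\le2z$. Removing the truncation by monotone convergence yields $\int z^Ld\Pi\le(2z)^{2^{i_0}}$. ∎

## S.3 Verification of Condition C2

**Lemma 3.** *For $a,\delta>0$ and $\varepsilon=a/n$, almost surely,*
$$\sup_{f\in\mathcal F_\varepsilon}\big|(\mathbb P_N-\mathbb E)\log(wf+\delta)\big|\to0.$$

*Proof.* Condition on $N\in[n\Lambda_0/2,2n\Lambda_0]$, so that the events are iid. The empirical process inequalities used below are in Boucheron et al. (2013).

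Put $g_B=\varepsilon^{1-\theta}w1_B/(|B|+\varepsilon)$. Then $0\le g_B\le\varepsilon^{-\theta}$ and $\mathbb Eg_B\le1$. By the box decomposition, each $wf$ with $f\in\mathcal F_\varepsilon$ is a mixture of the $g_B$ with total weight at most one.

Let $\mathcal R$ be the mean of $\sup_B|N^{-1}\sum_i\sigma_ig_B(s_i)|$, where the $\sigma_i$ are independent random signs. The supremum is attained among bounding boxes of sets of sample points, of which there are at most $N^{2d}$. Also $\mathbb P_Ng_B^2\le\varepsilon^{-\theta}\mathbb P_Ng_B$. By symmetrization, the mean of $\sup_B\mathbb P_Ng_B$ is at most $1+2\mathcal R$. The maximal inequality for finite classes therefore gives

$$\mathcal R^2\le\frac{2\log(2N^{2d})}{N\varepsilon^\theta}\,(1+2\mathcal R).$$

Since $\theta<1$, it follows that $\mathcal R\to0$.

By symmetrization and contraction, the supremum in the lemma has mean at most $4\mathcal R/\delta$. The functions $\log(wf+\delta)$ are bounded by $O(\log n)$. Hence the bounded differences inequality bounds the probability of any fixed deviation by $e^{-cn/\log^2n}$. The Borel–Cantelli lemma completes the proof. ∎

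Now $\mathbb P_N\log f\le\mathbb P_N\log(wf+\delta)-\mathbb P_N\log w$, and $\mathbb P_N\log w\to\mathbb E\log w$ almost surely. Lemma 3 and the definition of $c_*$ give C2.

## S.4 Verification of Condition C3

The plan is to take a nearly optimal tree at one scale, cut it into local pieces, and tile the surface with reduced copies of those pieces.

### S.4.1 Compression of a soft tree

The cuts of a tree come from fractions $U_u\in[0,1]$ exactly when the following holds on every path and every axis. All cuts lie in $[0,1]$, the cuts at right turns are nondecreasing, those at left turns are nonincreasing, and no right-turn cut exceeds a left-turn cut. Call this the *ordering property*.

Fix a leaf $v$ and an axis $j$, and drop $j$ from the notation. Define the effective endpoints

$$a_v=\frac1\gamma\log\sum_{\text{right turns}}e^{\gamma c_u},\qquad b_v=-\frac1\gamma\log\sum_{\text{left turns}}e^{-\gamma c_u},$$

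with $a_v=-\infty$ or $b_v=\infty$ for an empty sum. Right-turn cuts are at most $a_v$, and left-turn cuts are at least $b_v$.

Write $\psi_v=\psi^+\psi^-$ for the products over right and left turns. With $Y=e^{\gamma(a_v-x)}$,

$$e^{-Y}\le\psi^+(x)\le(1+Y)^{-1},\tag{S.4}$$

and the mirror inequality holds for $\psi^-$.

**Lemma 4.** *Suppose that $\psi_v(y)\ge\delta$, where $y\in[0,1]$ and $\delta\le1/2$. Then $a_v-y$, $y-b_v$ and $a_v-b_v$ are all at most $\gamma^{-1}\log(1/\delta)$. Moreover,*

$$\psi_v\ge\delta^3\quad\text{on }\big[\min(a_v,y-1/\gamma),\ \max(b_v,y+1/\gamma)\big],$$

*so that $J_v\ge\delta^3\min(1,1/\gamma)$.*

*Proof.* The first claim follows from (S.4) and its mirror image.

For $x\le y$ we have $\psi^-(x)\ge\psi^-(y)\ge\delta$. If also $x\ge a_v$, then $\psi^+(x)\ge e^{-1}$, so $\psi_v(x)\ge\delta^3$. If instead $x\ge y-1/\gamma$, then $1+ez\le(1+z)^e$ gives $\psi^+(x)\ge\psi^+(y)^e$, so $\psi_v(x)\ge\delta^e\ge\delta^3$. The case $x\ge y$ is symmetric. ∎

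**Lemma 5** (Compression). *Let $0<\eta\le\delta\le1/2$, and let $\mathcal V$ be a nonempty set of leaves with $\sup_D\phi_v\ge\delta$. There is a tree with the ordering property, the same slopes, and at most $5d|\mathcal V|/\eta$ leaves, including a leaf $\phi'_v=\prod_j\psi'_{vj}$ for each $v\in\mathcal V$, such that*

$$\|\psi'_{vj}-\psi_{vj}\|_\infty\le4\eta^{1/3},\qquad\int_{\mathbb R}|\psi'_{vj}-\psi_{vj}|\le8\eta^{1/3}/\gamma_j .$$

*Its cuts on axis $j$ lie within $\gamma_j^{-1}\log(1/\eta)$ of the convex hull of $\{a_{vj},b_{vj}:v\in\mathcal V\}$.*

*Proof.* *Step 1. Construction.* Replace each maximal subtree containing no member of $\mathcal V$ by a leaf. Call a remaining internal node a *fork* if both children lead to $\mathcal V$. Otherwise call it a *right gate* or a *left gate*, according to the child that does.

Fix an axis and put $g=\gamma^{-1}\log(1/\eta)$. Define

$$\alpha_u=\min\{a_v:v\in\mathcal V\text{ below }u\}-g,$$

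which is nondecreasing along paths. A right gate on this axis is *weak* if $c_u<\alpha_u$.

Descend from the root with a counter that starts at zero and is passed to both children at a fork. At a weak right gate, add $e^{\gamma c_u}$ to the counter. If the counter is then at least $e^{\gamma\alpha_u}$, subtract this amount and move the cut to $\alpha_u$. Otherwise delete the gate and its left leaf. By induction, the counter lies in $[0,e^{\gamma\alpha_u})$ after this step.

Treat left gates by the mirror rule, and do the same on every axis. All thresholds refer to the original tree.

*Step 2. Ordering and location.* Lemma 4 gives $a_v-g\le\min(b_v,1)$ for $v\in\mathcal V$. At a fork, a leaf $v\in\mathcal V$ below the left child shows that $c_u\ge b_v\ge\alpha_u$. Thus every surviving right turn on a path to $\mathcal V$ has its cut at $\max(c_u,\alpha_u)\in[0,1]$, and these cuts are nondecreasing.

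On the path to $v$, a moved right cut is at most $b_v$, while all left-turn cuts, moved or not, are at least $b_v$. Together with the mirror statements, this proves the ordering property.

For the location of the cuts, a surviving right gate has its cut in $[\alpha_u,a_v]$ for any $v\in\mathcal V$ below it, and left gates are symmetric. A fork has its cut in $[b_v,a_{v'}]$ for suitable $v,v'\in\mathcal V$.

*Step 3. Size.* The $|\mathcal V|-1$ forks divide the other nodes into at most $2|\mathcal V|-1$ chains. On one chain, $e^{\gamma\alpha_u}=\eta e^{\gamma a_v}$ for a fixed $v$ below it. Each surviving right gate of the chain contributes at least this much to the sum of $e^{\gamma\cdot\text{cut}}$ over the right turns leading to $v$. That sum has not increased, so it is at most $e^{\gamma a_v}$. Hence at most $1/\eta$ gates survive per chain, axis and direction, which gives the bound on the number of leaves.

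*Step 4. Error.* Fix $v\in\mathcal V$ and $x\in\mathbb R$. We have $-\log\psi^+(x)=\sum\log(1+z_u)$, where $z_u=e^{\gamma(c_u-x)}$ and $\sum z_u=Y$. Only the terms of weak gates change. Each of them has $z_u\le\eta Y$ before and after the change, and their sum decreases by an amount in $[0,\eta Y]$.

Since $z-z^2/2\le\log(1+z)\le z$, the value $\log\psi^+(x)$ changes by at most $\eta(Y+Y^2)$. Both versions of $\psi^+(x)$ are at most $2/Y$. So $\psi^+(x)$ changes by at most

$$\min\{\eta(Y+Y^2),\,2/Y\}.$$

Split at $Y=\eta^{-1/3}$ and use $|dx|=dY/(\gamma Y)$. This bound has supremum at most $2\eta^{1/3}$ and integral at most $4\eta^{1/3}/\gamma$. The same holds for $\psi^-$. ∎

### S.4.2 Passing to finer scales

**Lemma 6** (Replication). *Suppose that Assumption 3 holds. There are $c,C>0$ with the following property. Let $\delta$ be small, let $\varepsilon$ be small depending on $\delta$, and let $f\in\mathcal F_\varepsilon$. For every integer $m\ge2$ there is a tree function $f_m$ such that, with $\varepsilon_m=\varepsilon m^{-k}$:*

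**(a)** *$\|f_m\|_{\varepsilon_m}\le1+C\delta$, and $f_m\ge\delta^C$ on $Z(W)$.*

**(b)** *There is a coupling of $X$ with a copy $X'$ such that*
$$\Pr\{f_m(X')<(1-\delta)f(X)-\delta^c\}\le C\delta^c+\Pr(w<\delta^c).$$

**(c)** *As $m\to\infty$ with $\delta,\varepsilon,f$ fixed, $f_m$ has $O(m^r\log m)$ leaves and depth $O(\log m)$. Its slopes are $O(m)$ and bounded away from zero.*

*Proof.* Put $K=\delta^{-4}$, $\zeta=K^{-3k}$, $\eta=\zeta^3$ and $\delta'=\eta\delta^2$. Constants denoted by $c$ and $C$ do not depend on $\delta,\varepsilon,f$ or $m$.

*Step 1. Discard inefficient leaves.* Call $v$ *essential* if

$$\ell_v\ge\delta,\qquad\sup\nolimits_D\phi_v\ge\delta,\qquad J_{vj}\le h/\delta\ \text{ for all }j\in S .$$

There are at most $\varepsilon^{-\theta}/\delta$ essential leaves. For each one, let $y_v$ maximize $\phi_v$ on $D$. Let $B_v$ be the cube in the coordinates $S$ with centre $y_v$ and side $2K^2h$. Put $f^\circ=\sum_{v\text{ essential}}\ell_v\phi_v1_{B_v}$. We claim that, for some $c\in(0,\theta/3]$,

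$$\mathbb E[w(f-f^\circ)(X)]\le C\delta^{3c}.\tag{S.5}$$

Leaves with $\ell_v<\delta$ contribute at most $\delta$ in total. Leaves with $\sup_D\phi_v<\delta$ contribute at most $\delta^{1-\theta}$, by (S.3).

Suppose that $J_{vj}>h/\delta$ for some $j\in S$. Split $\nu_v$ according to whether the $j$th side of $B$ is at most $h/\sqrt\delta$. On the first part, $\int|B|\,d\nu_v\le\sqrt\delta\,I_v$, because $\nu_v$ is a product measure. On the second part, (S.2) applies. Therefore

$$\mathbb E[w\phi_v(X)]\le(\delta^{\theta/2}+\delta^{c_1/2})\,\varepsilon^{\theta-1}(I_v+\varepsilon),$$

and such leaves contribute at most $\delta^{\theta/2}+\delta^{c_1/2}$ in total.

For essential $v$ and $j\in S$, Lemma 4 gives $\gamma_j\ge1/(Kh)$. It also gives $b_{vj}\le y_{vj}+Kh$ whenever $y_{vj}+K^2h\le1$. In that case

$$\int_{y_{vj}+K^2h}^\infty\psi_{vj}\le e^{1-K}/\gamma_j\le Khe^{1-K},\tag{S.6}$$

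and the left side is symmetric. Apply (S.3) on each of the $2k$ half-spaces outside $B_v$. The parts of the essential leaves outside their cubes contribute at most $2k(Ke^{1-K}\delta^{1-k})^\theta$. This proves (S.5).

If no leaf is essential, reset $\gamma_j=1/h$ for $j\in S$ in the construction below. Thus $\gamma_j\ge1/(Kh)$ on $S$ in all cases.

*Step 2. Form local trees.* By Lemma 1, $X_S$ almost surely avoids any given set of zero $r$-dimensional Hausdorff measure, and any given hyperplane orthogonal to an axis.

At a smooth point of $\mathcal M$ as in (F3), choose $A\subset S$ with $|A|=r$ maximizing the absolute value of the corresponding minor of a tangent basis. By Cramer's rule, $\mathcal M$ is locally a graph over the coordinates $A$, with partial derivatives bounded by $2$.

Hence a fine enough dyadic grid, depending only on $\delta$, has a family of cubes $\Gamma\subset[0,1]^S$ of total probability at least $1-\delta$ with

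$$\mathcal M\cap\Gamma=\{(\omega,F(\omega)):\omega\in\Gamma_A\}\cap\Gamma .$$

Call these cubes *charts*. The set $A$ and the map $F$ depend on $\Gamma$, and $F$ is $C^2$ with first partial derivatives bounded by $2$. On the event $X_S\in\Gamma$, the law of $X_A$ is absolutely continuous.

Choose a power of two $H\in[K^3h,2K^3h]$. For each cube $Q\subset\Gamma_A$ of the $H$-grid, with centre $\omega_Q$, define the block

$$R_Q=Q\times\big(F(\omega_Q)+[-(r+1)H,(r+1)H]^{S\setminus A}\big).$$

Over $Q$, the map $F$ differs from $F(\omega_Q)$ by at most $rH$ in each coordinate. *Retain* $Q$ if the same box with $3(r+1)H$ in place of $(r+1)H$ lies in $\Gamma$. Retained blocks have disjoint interiors.

Assign an essential leaf $v$ to a retained $Q$ if $B_v\subset R_Q$. Apply Lemma 5 to the leaves assigned to $Q$, and call the result $T_Q$. If there are none, $T_Q$ is a single leaf.

For assigned $v$ and $j\in S$, Lemma 4 and Step 1 place $a_{vj}$ and $b_{vj}$ within $Kh\log(1/\delta)$ of $y_{vj}$. Since $\log(1/\delta)+\log(1/\eta)\le K$, all cuts of $T_Q$ lie in $R_Q$.

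*Step 3. Tile with reduced copies.* Divide each retained $Q$ into $m^r$ cubes $q$ of side $H/m$, with centres $\omega_q$. Let $\Psi_q$ fix the coordinates outside $S$ and act on the others by

$$\Psi_q(x_S)=(\omega_Q,F(\omega_Q))+m\{x_S-(\omega_q,F(\omega_q))\}.$$

The *tile* of $q$ is the smallest box of the $(H/m)$-grid containing $\Psi_q^{-1}(R_Q)$. It lies in $\Gamma$ and contains the graph over $q$.

Use slopes $m\gamma_j$ on $S$ and $\gamma_j$ elsewhere. Build a grid tree of mesh $H/m$ by balanced cuts, as follows.

- Cut $[0,1]^S$ into the cubes of the chart grid, and cut each chart into the columns over its cubes $Q$.
- Cut each retained column into the columns over its cubes $q$, and trim each of these to its tile.
- Bisect the other columns and the cubes that are not charts, as in the proof of Lemma 2.

Below the tile of $q$, attach $T_Q$ pulled back by $\Psi_q$. Its cuts lie in the tile, so the ordering property holds. Give each copy of an assigned leaf $v$ the value $\ell_v+\delta'$. Give the value $\delta'$ to the other leaves below tiles and to the remaining grid cubes that meet $\mathcal M$. All other leaves have value zero.

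This defines $f_m$. Statement (c) holds, and Lemma 2 gives $f_m\ge c_2\delta'$ on $Z(W)$.

For assigned $v$, Lemmas 4 and 5 and (S.6) show that the integral of $\phi_v'$ over $\mathbb R^S\times[0,1]^{S^c}$ is at most $(1+\delta)^dI_v$. So each of the $m^r$ copies of $v$ has exposure at most $m^{-k}(1+\delta)^dI_v$. Since $r=\theta k$, we have $m^r\varepsilon_m^\theta=\varepsilon^\theta$. The values $\ell_v$ therefore contribute at most $(1+\delta)^d\|f\|_\varepsilon$ to $\|f_m\|_{\varepsilon_m}$.

By (F2), at most $C\varepsilon_m^{-\theta}$ tiles and cubes carry the value $\delta'$. By Lemma 2, each has exposure at most $CK^{3k}\varepsilon_m$. Together they have at most $C\varepsilon_m^{-\theta}/(\delta\eta)$ leaves. So the values $\delta'$ contribute at most $C\delta'\{K^{3k}+1/(\delta\eta)\}\le C\delta$. This proves (a).

*Step 4. Couple the two scales.* Partition $[0,1]^{S^c}$ into finitely many cubes $E$ of side at most $\zeta$. On the event $\{X_S\in\Gamma,\ X_{S^c}\in E\}$, the vector $X_A$ has a subprobability density $\varpi$ on $\Gamma_A$.

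Consider the map of $\Gamma_A$ that dilates each small cube $q$ onto its parent $Q$, for all $Q$, retained or not. Its action on densities is an $L^1$ contraction that fixes functions constant on each $Q$. It therefore moves $\varpi$ by at most $2\|\varpi-\varpi_H\|_1$, where $\varpi_H$ is the average of $\varpi$ on each $Q$. This tends to zero as $\varepsilon\to0$, uniformly in $m$.

Hence $X$ and $X'$ can be coupled so that, outside an event of probability $\delta+o(1)$, they have the same $\Gamma$ and $E$, and the dilation sends $X'_A$ to $X_A$. Let $\mathcal G$ be the event that, in addition, $X_A$ lies in a retained $Q$ at distance at least $3K^2h$ from its boundary.

If $Q$ is not retained, then $X_S$ is within $O(H)$ of the boundary of $\Gamma$, which has probability $o(1)$. Comparison with $\varpi_H$ shows that the boundary layers of the cubes $Q$ have probability at most $6r/K+o(1)$. So $\Pr(\mathcal G^c)\le C\delta$ for small $\varepsilon$.

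On $\mathcal G$, put $\tilde X=\Psi_q(X')$, where $q$ contains $X'_A$. Then $\tilde X_A=X_A$, and Taylor's formula gives

$$\tilde X_{S\setminus A}=F(\omega_Q)+m\Big\{F\Big(\omega_q+\frac{X_A-\omega_Q}{m}\Big)-F(\omega_q)\Big\}=F(X_A)+O(H^2),$$

uniformly in $m$. For fixed $\delta$ we have $H^2=o(h)$. Thus, for small $\varepsilon$,

$$|\tilde X_j-X_j|\le\zeta h\quad(j\in S),\qquad|\tilde X_j-X_j|\le\zeta\quad(j\notin S).\tag{S.7}$$

*Step 5. Compare the functions.* On $\mathcal G$, every essential $v$ with $X\in B_v$ is assigned to $Q$. Also, $X'$ is at distance at least $K^2h/m$ from the faces of its tile along the axes in $S$. By Lemma 2, the tile has weight at least $1-\delta$ at $X'$. Lemma 5 gives $\|\phi_v'-\phi_v\|_\infty\le4d\zeta$. Therefore, on $\mathcal G$,

$$f_m(X')\ge(1-\delta)\{f^\circ(X)-\mathcal E\},$$

where

$$\mathcal E=1_{\mathcal G}\sum_{v\text{ essential}}\ell_v1_{B_v}(X)\big\{4d\zeta+(\phi_v(X)-\phi_v(\tilde X))_+\big\}.$$

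Use the decomposition $\phi_v=\int1_B\,d\nu_v$. If $X\in B\cap B_v$ and $\tilde X\notin B$, then (S.7) places $X$ in one of $2d$ slabs of $B\cap B_v$ along the faces of $B$. Each slab is a box of volume at most $\zeta(2K^2)^k\varepsilon$. By (S.1) and $\sum_v\ell_v\le\varepsilon^{-\theta}$,

$$\mathbb E[w\mathcal E]\le4d\zeta(2K^2)^{k\theta}+2d\{\zeta(2K^2)^k\}^\theta\le C\delta^\theta .$$

Combining this with (S.5) and Markov's inequality gives

$$\Pr\{(f-f^\circ)(X)+\mathcal E>\delta^c\}\le C\delta^c+\Pr(w<\delta^c),$$

which proves (b). ∎

**Lemma 7.** *Under Assumption 3, C3 holds with the constant $c_*$.*

*Proof.* Choose $\delta_i\downarrow0$, $\varepsilon^{(i)}\downarrow0$ and $f^{(i)}\in\mathcal F_{\varepsilon^{(i)}}$ such that $\mathbb E\log\{f^{(i)}(X)+\delta_i/w\}\to c_*$. Since $\mathbb E[wf^{(i)}(X)]\le1$ and $w>0$ almost surely, a subsequence of $(w,f^{(i)}(X))$ converges in law to a pair $(w,V)$ with $\mathbb E[wV]\le1$.

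For fixed $\delta$, the variables $\log\{wf^{(i)}(X)+\delta\}$ are uniformly integrable. Hence $\mathbb E\log(wV+\delta)\ge c_*+\mathbb E\log w$. Letting $\delta\downarrow0$ shows that $\log V$ is integrable and $\mathbb E\log V\ge c_*$.

Let $g_\delta(y)$ be the logarithm of the number $(1-\delta)y-\delta^c$ clipped to $[\delta^C,1/\delta]$. Apply Lemma 6 to $f^{(i)}$ with $i$ large. For every $m$,

$$\mathbb E\log\min\{f_m(X),1/\delta\}\ge\mathbb Eg_\delta(f^{(i)}(X))-(C+1)\log(1/\delta)\,\{C\delta^c+\Pr(w<\delta^c)\}.$$

The subtracted term tends to zero with $\delta$, because $\log w$ is integrable. The first term tends to $\mathbb Eg_\delta(V)$ as $i\to\infty$.

Separating the cases $y\ge4\delta^c$ and $y<4\delta^c$ shows that $|g_\delta(y)|\le C'(1+|\log y|)$, uniformly in small $\delta$. Dominated convergence then gives $\mathbb Eg_\delta(V)\to\mathbb E\log V\ge c_*$.

Given $\eta$, fix $\delta$ small and then $i$ large. For small $\varepsilon$, take $m=\lfloor(\varepsilon^{(i)}/\varepsilon)^{1/k}\rfloor$. Then $\varepsilon^{(i)}m^{-k}/\varepsilon\to1$, so $f_m/(1+2C\delta)\in\mathcal F_\varepsilon$ for all small $\varepsilon$. By Lemma 6(c) and $k\ge2$, this function has all the properties required in C3. ∎

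## S.5 Proof of Theorem 1

*Step 1. Upper bound.* Fix $t>0$ and $\eta\in(0,1)$, and put $\varepsilon=(1-\eta)\beta/(tn)$. The $\mathrm{Ga}(\kappa,\beta)$ density at $\lambda_v$ equals $\eta^{-\kappa}e^{-(1-\eta)\beta\lambda_v}$ times the $\mathrm{Ga}(\kappa,\eta\beta)$ density.

Write $u=\sum_v\lambda_v(I_v+\varepsilon)$ and $\lambda=u\varepsilon^{\theta-1}f$, so that $f\in\mathcal F_\varepsilon$. Then

$$\sum_i\log\lambda(x_i)-tn\Lambda-(1-\eta)\beta\sum_v\lambda_v=N\log u-tnu+N(1-\theta)\log\frac1\varepsilon+N\,\mathbb P_N\log f .$$

Maximizing over $u$ gives

$$\frac{\log M_n(t)}N\le\frac1N\log\int\eta^{-\kappa L}d\Pi+\log\frac N{tn}-1+(1-\theta)\log\frac1\varepsilon+\sup_{f\in\mathcal F_\varepsilon}\mathbb P_N\log f .\tag{S.8}$$

Apply C1 and C2, and let $\eta\downarrow0$ along a sequence. This proves the upper bound in (1).

*Step 2. Lower bound.* Now put $\varepsilon=\beta/(tn)$. Take $f$ from C3 and set $\lambda^*=\{N/(tn)\}\varepsilon^{\theta-1}f$. Its leaf values are $O(n)$, and

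$$tn\int_D\lambda^*+\beta\sum_v\lambda_v^*\le N.$$

Keep the topology and the axes of its tree. Let each cut fraction and each slope vary by at most $n^{-3}$, and let $\lambda_v\in[\lambda_v^*,\lambda_v^*+1/n]$. By Assumption 2 and C3, this set of parameters has prior probability at least

$$\exp\Big\{-\beta\sum_v\lambda_v^*-O(n^\theta\log^2n)-O(n^{1/2})\Big\}.$$

The first error term accounts for the topology, the cuts and the polynomial factors of the leaf densities. The second accounts for the slopes.

On this set, each cut moves by at most $n^{-3}$ times the depth of the tree. The logarithm of the logistic function is 1-Lipschitz, so each $\log\phi_v$ changes by $O(n^{-2})$, uniformly on $D$. Hence $\lambda\ge e^{-O(n^{-2})}\lambda^*$ and $\Lambda\le\int_D\lambda^*+O(1/n)$. It follows that

$$\frac{\log M_n(t)}N\ge\log\frac N{tn}-1+(1-\theta)\log\frac1\varepsilon+\mathbb P_N\log f-o(1).$$

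The function $\log\min(f,C_\eta)$ is nonrandom and uniformly bounded on $Z(W)$. Hoeffding's inequality and the Borel–Cantelli lemma give $\liminf_n\mathbb P_N\log f\ge c_*-\eta$. This proves (1) almost surely for all rational $t$. Monotonicity of $M_n$ extends it to all $t>0$.

*Step 3. The posterior.* By (1), for every $z<1$,

$$\frac1n\log\int e^{zn\Lambda}\,d\Pi_n=\frac1n\log\frac{M_n(1-z)}{M_n(1)}\longrightarrow-\theta\Lambda_0\log(1-z).$$

By monotonicity, the limit is infinite for $z\ge1$. The limit function is lower semicontinuous, finite near zero, differentiable on $(-\infty,1)$, and steep at $1$. The Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) therefore gives the large deviation principle. Its rate function is the Legendre transform $\mathcal I$, which vanishes only at $\theta\Lambda_0$.

Finally, Jensen's inequality bounds $z\int\Lambda\,d\Pi_n$ by the left side of the last display. Letting $z\to0$ from both sides proves convergence of the posterior mean. ∎

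## S.6 Proof of Theorem 2

Lemma 2 gives C3 with some finite constant. Step 2 of Section S.5 then yields

$$N^{-1}\log M_n(1)\ge(1-\theta)\log n-O(1).$$

Use (S.8) with $t=1$ and $\eta=1/2$, so that $\varepsilon=\beta/(2n)$. Its derivation applies equally to the integral over any subset of the parameters.

Put $\pi=\Lambda/u\in(0,1)$. By (S.3) and Hölder's inequality,

$$\mathbb E[wf(X)]\le\Big(\sum_v\ell_vI_v\Big)^\theta\Big(\sum_v\ell_v\Big)^{1-\theta}=\pi^\theta(1-\pi)^{1-\theta}.$$

On the set where the right side is at most $\delta$, Lemma 3 and Jensen's inequality give, uniformly,

$$\mathbb P_N\log f\le\log(2\delta)-\mathbb E\log w+o(1).$$

For a small enough nonrandom $\delta$, this set has posterior probability tending to zero. Hence $\Pi_n(c'\le\pi\le1-c')\to1$ for some $c'>0$.

By C1, for each $a>0$ the integral $\int2^{\kappa L}1_{\{L>an\}}\,d\Pi$ decays faster than every exponential in $n$. The same comparison, together with C2, shows that $L/n\to0$ in posterior probability.

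Let $G=n\Lambda+\beta\sum_v\lambda_v$. Given the tree, the slopes and the ratios of the leaf values, the posterior density of $G$ is proportional to $G^{N+\kappa L-1}e^{-G}$. Therefore $G/n\to\Lambda_0$ in posterior probability. Finally,

$$\frac{n\Lambda}G=\frac{\pi}{2-\pi}\in[c'/2,\,1-c']$$

whenever $c'\le\pi\le1-c'$. The theorem follows with $c=c'/4$. ∎
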